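# How Many Quasi-Ranges Can Be Averaged? A Sharp Threshold for Minimum-Range Extraction of Uniform Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—The minimum-range approach to blind source extraction is implemented by averaging the $m$ outermost quasi-ranges of $N$ samples. This paper determines how large $m/N$ may be when the $K\ge2$ sources are independent and uniform and the mixtures are exactly white. In the large-sample limit $m/N\to\alpha\in(0,1/2)$, the sources are the global maxima of the criterion if and only if $\alpha\le 1/2-\sqrt3/6\approx0.2113$, whatever $K$ is. This constant is Huygens' critical density for a floating square beam. The result says that a cube of any dimension has least energy when floating face down exactly up to that density. The limiting criterion is also proved to be free of spurious maxima for all $K$ if $\alpha\le1/30$, and to have at least $2^K$ of them for large $K$ if $\alpha>\Phi(-1)\approx0.1587$. Whether spurious maxima occur between these two levels is left open.**

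***Index Terms*—Blind source separation (BSS), bounded sources, discriminacy, expected shortfall, floating bodies, independent component analysis (ICA), order statistics, quasi-range.**

## I. Introduction

Independent component analysis (ICA) recovers independent sources from linear mixtures by optimizing a criterion of the outputs. Two properties are expected from such a criterion. Its global maxima should be the sources, in which case it is a *contrast*. It should also have no other local maxima, in which case it is *discriminant*.

For bounded sources, the output range was proposed by Pham [2] and by Cruces and Duran [3]. Vrins, Lee, and Verleysen [1] proved that its opposite is a discriminant contrast. Their algorithm, however, does not use the range. For the sake of robustness, it uses the average of the $m$ outermost quasi-ranges of the sample. They observed that this average cannot be pushed too far: with two uniform sources and $N=500$ samples, the global maximum leaves the sources when $m$ exceeds about $100$ [1, Sec. V-B].

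This observation raises a question. What is the exact breakdown value of $m/N$, and how does it change with the number $K$ of sources? One could expect it to vanish as $K$ grows, because a mixture of many sources has thin tails and its sample reveals very little of its range.

We answer this question for uniform sources. In the large-sample limit, the breakdown value does not depend on $K$ at all. It equals

$$\alpha^\dagger\triangleq\frac12-\frac{\sqrt3}{6}=0.21132\ldots,$$

which corresponds to $m\approx106$ for $N=500$. Discriminacy also survives up to a positive level independent of $K$, but for large $K$ it is lost strictly earlier than the contrast property.

Section II defines the criterion, and Section III relates the problem to earlier work. The results are stated in Section IV, and their finite-sample consequence in Section V. Section VI discusses what remains open. The proofs are collected in Appendices I–IV.

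## II. Mixture Model and Averaged Quasi-Range Contrast

### A. Model

The sources $S_1,\dots,S_K$ are independent and uniform on $[-\sqrt3,\sqrt3]$, so that they have unit variance. The whitened mixtures are $\mathbf X=\mathbf{AS}$ with $\mathbf A$ orthogonal. A unit row vector $\mathbf b$ yields the output

$$Y=\mathbf{bX}=\mathbf{cS}=\sum_i c_iS_i,\qquad \mathbf c=\mathbf{bA},\quad\|\mathbf c\|=1 .$$

We work directly with $\mathbf c$. The output is a source, up to sign, when $\mathbf c=\pm\mathbf e_i$. Any other $\mathbf c$ is called *mixing*. A deflation step only lowers $K$, so it is enough to study the extraction of one source.

The density $f$ of $Y$ is even and log-concave, and $Q$ denotes its quantile function. We write $G$ for a standard Gaussian variable, $\phi$ and $\Phi$ for its density and distribution function, and $x_+=\max(x,0)$.

### B. Large-Sample Criterion

For ordered output samples $y_{(1)}\le\dots\le y_{(N)}$, the estimator of [1] is

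$$\langle R_m^\star\rangle(\mathbf c)=\frac1m\sum_{i=1}^m\big(y_{(N-i+1)}-y_{(i)}\big).$$

If the samples are independent and $m/N\to\alpha\in(0,1/2)$, it converges to

$$R_\alpha(\mathbf c)\triangleq 2\int_0^1Q(1-\alpha u)\,du=2E[Y\mid Y>q],\qquad q\triangleq Q(1-\alpha). \tag{1}$$

The criterion to be maximized on the unit sphere is $\mathcal C_\alpha\triangleq-R_\alpha$. The quantity $R_\alpha/2$ is the expected shortfall of $Y$, and the formula of Rockafellar and Uryasev [4] gives

$$\alpha R_\alpha(\mathbf c)=2\min_t\big[\alpha t+E(Y-t)_+\big]=\min_t\big[E|Y-t|-(1-2\alpha)t\big]. \tag{2}$$

Both minima are reached at $t=q$. For a source, $R_\alpha(\mathbf e_i)=2\sqrt3(1-\alpha)$.

### C. Contrast Interpretation

Let the cube $[-\sqrt3,\sqrt3]^K$ have relative density $\alpha$ and float with $\mathbf c$ pointing downward. The immersed part is $\{Y>q\}$. By (1), $R_\alpha/2$ is the vertical distance between the center of gravity and the center of buoyancy. Up to a positive factor, this is the potential energy. The sources correspond to the face-down positions, and spurious maxima of $\mathcal C_\alpha$ to tilted positions that locally minimize the energy.

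## III. Relationship to Earlier Results

### A. Order Statistics in ICA

The results of [1]–[3] on the range concern the limit $\alpha\to0$. The rule for choosing $m$ in [1] and [5] comes from a confidence bound on the range estimation error, and does not locate the maxima of the resulting criterion. Recent ICA criteria based on the Wasserstein distance to the Gaussian law [6], [7] also use order statistics, but they are different functionals from (1).

### B. Floating Bodies

The function $R_\alpha/2$ is the support function of a zonoid trimmed region [8] of the cube, also known as its Ulam floating body [9]. The case $K=2$ is the floating square beam. Its face-down position loses stability at the density $\alpha^\dagger$, a fact that goes back to Huygens [10]; see also [11]. The equilibria of the three-dimensional cube are studied in [12].

The local computation behind part (b) of Theorem 1 below is this classical one. The new statement is the global part (a), in every dimension. We know of no earlier result of that kind for $K\ge4$.

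### C. Sums of Uniform Variables

Latała and Oleszkiewicz [13] showed that a single source minimizes $E|Y|^p$ for $p\ge2$ and maximizes it for $1\le p\le2$. This comparison extends to even test functions whose derivative is convex on $[0,\infty)$ [14]. It does not apply to $(|y|-t)_+$, which is the function needed in (2).

Barthe and Koldobsky [15] proved that a single source *maximizes* $P(|Y|>t)$ for $t\le3\sqrt3/4$. Thus, for $\alpha\ge1/8$, the sources are the worst points for a single quasi-range $2Q(1-\alpha)$. Theorem 1 shows that they remain the best points for the averaged one well beyond that level. A sharp Gaussian upper bound on the tails is given in [16], whereas a lower bound is needed here.

## IV. Contrast Properties

### A. Global Maximum

*Theorem 1 (Sharp Threshold):* Let $K\ge2$.

(a) If $0<\alpha\le\alpha^\dagger$, then every unit vector $\mathbf c$ satisfies
$$R_\alpha(\mathbf c)\ \ge\ 2\sqrt3(1-\alpha)+10^{-4}\big(1-\|\mathbf c\|_\infty\big)^2 .$$
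Hence, the global maximum points of $\mathcal C_\alpha$ are exactly $\pm\mathbf e_1,\dots,\pm\mathbf e_K$.

(b) If $\alpha^\dagger<\alpha<1/2$, then each $\pm\mathbf e_i$ is a strict local *minimum* point of $\mathcal C_\alpha$.

There is little room in part (a). At $\alpha^\dagger$, the value of (1) for a Gaussian output exceeds that of a source by only $0.2\%$, and it falls below it at $\alpha\approx0.2143$.

*1) Methodology:* A convexity argument reduces part (a) to $\alpha=\alpha^\dagger$. By (2), the claim is then essentially the inequality

$$E|Y-t|\ \ge\ \frac{1+|t|}{\sqrt3}\qquad\text{for all }t\in\mathbb R. \tag{3}$$

As in Ball's proof of the cube slicing theorem [17], two cases are separated. If one source carries at least a third of the variance, it is integrated exactly and the others are replaced by a Gaussian variable. Otherwise, $Y$ is compared with $G$ in the Fourier domain. The details are in Appendix I.

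*2) Consequences:* The theorem yields a sharp comparison for convex test functions that are not covered by [13] and [14].

*Corollary 1 (Convex Comparison):* For every unit vector $\mathbf c$ and every $t\ge1$,
$$E(|Y|-t)_+\ge E(|S_1|-t)_+ .$$
Hence, $E\varphi(Y)\ge E\varphi(S_1)$ for every even convex $\varphi$ that is constant on $[-1,1]$. If $K\ge2$ and $0\le t<1$, the displayed inequality fails for some $\mathbf c$.

*Remark 1:* Part (a) extends to sources that are finite sums of independent uniform variables, such as triangular sources, provided that at least one source is uniform. Indeed, every output is again a unit-variance sum of uniform variables. The global maximum points are then the uniform sources.

### B. Discriminacy Property

*Theorem 2 (Discriminacy):* If $0<\alpha\le1/30$, then for every $K\ge2$ the local maximum points of $\mathcal C_\alpha$ are exactly $\pm\mathbf e_1,\dots,\pm\mathbf e_K$.

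The proof, in Appendix II, shows that a mixing local maximum forces $q\le\sqrt{5/2}$, at any level $\alpha$. Log-concavity makes this impossible when $\alpha\le1/30$.

### C. Spurious Maxima

*Theorem 3 (Balanced Mixtures):*

(a) If $\Phi(-1)<\alpha<1/2$ and $K$ is large enough, depending on $\alpha$, then the $2^K$ vectors $(\pm1,\dots,\pm1)/\sqrt K$ are strict local maximum points of $\mathcal C_\alpha$.

(b) If $0<\alpha<\Phi(-1)$, there is $\delta(\alpha)>0$ such that, for every $K$, no local maximum point satisfies $\|\mathbf c\|_\infty\le\delta(\alpha)$.

The proof is in Appendix III. For $\Phi(-1)<\alpha\le\alpha^\dagger$ and large $K$, the criterion is therefore a contrast that is not discriminant.

## V. Practical Issues

The gap in Theorem 1 does not depend on $K$. This gives a guarantee for the finite-sample criterion itself.

*Corollary 2 (Finite Samples):* Suppose that $N$ independent samples of the exactly whitened mixtures are given, and that $\alpha=m/N\le\alpha^\dagger$. Let $\hat{\mathbf c}$ be a measurable global minimum point of $\langle R_m^\star\rangle$ on the unit sphere. Then
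$$E\big(1-\|\hat{\mathbf c}\|_\infty\big)^2\le\frac{C}{\alpha}\sqrt{\frac{K+1/\alpha}{N}},$$
where $C$ is an absolute constant.

For a fixed ratio $m/N\le\alpha^\dagger$ and a fixed accuracy, a number of samples proportional to $K$ is thus sufficient. The proof is in Appendix IV. No attempt is made to optimize $C$ or the exponent.

The choice $m=37$, $N=2000$ used in the simulations of [1] has $m/N<1/30$, so it lies in the range of Theorem 2.

## VI. Discussion

The contrast threshold is determined exactly, but the discriminacy threshold is not. Theorems 2 and 3 leave open whether $\mathcal C_\alpha$ is discriminant for all $K$ when $1/30<\alpha\le\Phi(-1)$. We conjecture that it is. Theorem 3(b) supports this by excluding highly balanced mixtures for every $\alpha<\Phi(-1)$. If the conjecture holds, both thresholds are tail probabilities at one standard deviation, since $\alpha^\dagger=P(S_1>1)$ and $\Phi(-1)=P(G>1)$.

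Theorems 2 and 3 concern the large-sample criterion; the finite-sample one may have additional local maxima. Whitening errors and noise are not covered, and other source densities may have other thresholds.

## VII. Conclusion

For uniform sources and in the large-sample limit, the averaged quasi-range is a contrast exactly when $m/N\le1/2-\sqrt3/6$, however many sources are mixed. This accounts for the breakdown observed in [1]. Freedom from spurious maxima is a stronger requirement: it holds for every number of sources if $m/N\le1/30$, and fails for many sources if $m/N>\Phi(-1)$.

## Appendix I: Proof of Theorem 1 and Corollary 1

By symmetry, we assume $c_1\ge c_2\ge\dots\ge0$. Put
$$a=\sqrt3c_1,\qquad s=\sqrt{1-c_1^2},\qquad W=Y-c_1S_1 .$$
For real $x$, we have $2aE|c_1S_1-x|=a^2+x^2-(|x|-a)_+^2$. Taking $x=t-W$ and using the symmetry of $W$ gives

$$2aE|Y-t|=a^2+t^2+s^2-E(W-a+t)_+^2-E(W-a-t)_+^2 . \tag{4}$$

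The numerical constants below are values of elementary functions and of $\Phi$ at finitely many points.

### A. Proof of Part (b)

We have $|W|\le\sqrt{3K}\,s$. If $\mathbf c$ is close to $\mathbf e_1$, the last two terms of (4) therefore vanish for $t$ near $a(1-2\alpha)$. The function minimized in (2) is convex, so
$$\alpha R_\alpha(\mathbf c)=2\sqrt3\,c_1\alpha(1-\alpha)+\frac{1-c_1^2}{2\sqrt3\,c_1}.$$
The derivative in $c_1$ at $c_1=1$ is $2\sqrt3\,[\alpha(1-\alpha)-1/6]$, which is positive for $\alpha^\dagger<\alpha<1/2$. Lowering $c_1$ thus strictly lowers $R_\alpha$. ■

### B. Reduction of Part (a)

Until the end of the proof of part (a), $q=Q(1-\alpha^\dagger)$, so that $\int_0^qf=1/(2\sqrt3)$. We use two classical results.

- Ball's theorem [17] states that $f\le1/\sqrt6$.
- Gauss's inequality [18] states that a symmetric unimodal variable of unit variance satisfies $P(|Y|>t)\le1-t/\sqrt3$ for $0\le t\le2/\sqrt3$.

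Together, they give

$$1/\sqrt2\le q\le1 . \tag{5}$$

*Proposition 1:* $\displaystyle D\triangleq E|Y-q|-\frac{1+q}{\sqrt3}\ \ge\ 4\cdot10^{-5}(1-c_1)^2$.

Assume this proposition, and let $d(\alpha)=R_\alpha(\mathbf c)-2\sqrt3(1-\alpha)$. By (2),
$$d(\alpha^\dagger)=D/\alpha^\dagger\ge10^{-4}(1-c_1)^2 .$$
Since $f$ is nonincreasing on $[0,\infty)$, the map $u\mapsto Q(1-u)$ is convex on $(0,1/2]$. By (1), $d$ is convex too. Moreover, $(\alpha d)'=2Q(1-\alpha)-2\sqrt3(1-2\alpha)$. Using (5), we get
$$\alpha^\dagger d'(\alpha^\dagger)=2(q-1)-d(\alpha^\dagger)\le0 .$$
Hence $d$ is nonincreasing on $(0,\alpha^\dagger]$, which proves part (a).

It remains to prove Proposition 1. It is trivial for $c_1=1$, so we assume $c_1<1$.

### C. Proof of Proposition 1 for $c_1^2\ge1/3$

Let
$$\rho(z)=E(G-z)_+=\phi(z)-z\Phi(-z),\qquad\Psi(z)=E(G-z)_+^2=\Phi(-z)-z\rho(z).$$
Then $\Psi'=-2\rho$. The function $\Psi$ is log-concave, being a convolution of log-concave functions. The next lemma is a case of the comparison in [13], [14]; we include its short proof.

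*Lemma 1:* For $y\ge0$, $E(W-y)_+^2\le s^2\Psi(y/s)$.

*Proof:* Let $X$ be symmetric and unimodal, or zero, and set
$$\varphi(u)=E(X+u-y)_+^2+E(X-u-y)_+^2 .$$
Then $\varphi'(0)=0$, and $\varphi''(u)=2P(X>y-u)+2P(X>y+u)$ is nondecreasing for $u\ge0$. Hence $x\mapsto\varphi(\sqrt x)$ is convex. The variables $G^2$ and $S_i^2$ have equal means, and the difference of their densities has the sign pattern $+,-,+$. Therefore $E\varphi(c_iS_i)\le E\varphi(c_iG)$. We can thus replace the terms of $W$, one at a time, by independent Gaussian terms of the same variance. ■

Put
$$k=c_1/s\ge1/\sqrt2,\qquad T(k)=\frac{1-c_1}{s}=\sqrt{1+k^2}-k,\qquad z_\pm=\frac{a\pm q}{s}.$$
Since $a\ge1\ge q$, both $z_\pm$ are nonnegative. By (4) and Lemma 1,
$$2aD\ge(q-c_1)^2+(1-c_1)^2-s^2\big[\Psi(z_-)+\Psi(z_+)\big].$$
We have $(q-c_1)/s=(\sqrt3-1)k-z_-$. By (5), we also have
$$z_+\ge\sqrt3k+\sqrt{(1+k^2)/2}\ge(\sqrt3+\tfrac12)k+\tfrac12 .$$
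Define
$$\Psi^*(M)=\max_z\big[\Psi(z)-(M-z)^2\big],\qquad\Theta(k)=\Psi^*\big((\sqrt3-1)k\big)+\Psi\big((\sqrt3+\tfrac12)k+\tfrac12\big).$$
It follows that

$$2aD\ge s^2\big[T(k)^2-\Theta(k)\big]. \tag{6}$$

The function maximized in $\Psi^*$ is strictly concave in $z$. For $M>0$, its maximum is at the unique $z$ such that $M=z+\rho(z)$, and this $z$ increases with $M$. At that point,
$$\Psi^*(M)=\Psi(z)-\rho(z)^2,\qquad(\Psi^*)'(M)=-2\rho(z).$$
In particular, $\Psi^*$ and $\Theta$ are convex.

We claim that $\Theta\le0.995\,T^2$ for $k\ge1/\sqrt2$. The function $T^2$ is convex, so it lies above its tangents at $k=3/4$ and $k=1$, namely
$$\ell_1(k)=0.55-0.4k,\qquad\ell_2(k)=\sqrt2-1-(3\sqrt2-4)k .$$
Table I gives the values at the three points $k=(z+\rho(z))/(\sqrt3-1)$ with $z=0.2,\,0.4,\,0.6$.

**TABLE I.** Values of $\Theta$ and of the two tangents

| $z$ | $k$ | terms of $\Theta$ (rounded) | $\Theta$ | $\ell_1$ | $\ell_2$ |
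|---|---|---|---|---|---|
| 0.2 | 0.6924 | 0.2652, 0.0050 | $<0.271$ | $>0.273$ | |
| 0.4 | 0.8612 | 0.1993, 0.0016 | $<0.202$ | $>0.205$ | $>0.205$ |
| 0.6 | 1.0500 | 0.1446, 0.0004 | $<0.146$ | | $>0.159$ |

By convexity, $\Theta\le0.995\,\ell_1$ between the first two points, and $\Theta\le0.995\,\ell_2$ between the last two.

Beyond the last point, $(\log T^2)'=-2/\sqrt{1+k^2}>-1.38$. By log-concavity, $2\rho/\Psi$ is nondecreasing, and it exceeds $1.949$ at $z=0.6$. Each term of $\Theta$ therefore has logarithmic derivative below $-1.949(\sqrt3-1)<-1.42$. So $\Theta/T^2$ decreases there, and the claim is proved.

Since $sT=1-c_1$ and $a\le\sqrt3$, inequality (6) now gives $D\ge10^{-3}(1-c_1)^2$. ■

### D. Proof of Proposition 1 for $c_1^2\le1/3$

Put $\theta_i=\sqrt3c_i\le1$ and $\omega=\sum c_i^4\le1/3$. Note that $\sum\theta_i^2=3$. The characteristic function of $Y$ is $\hat f(t)=\prod_i\operatorname{sinc}(\theta_it)$, where $\operatorname{sinc}z=\sin z/z$. From $|x|=\frac2\pi\int_0^\infty(1-\cos tx)\,t^{-2}dt$, we obtain

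$$D=\Gamma(q)+\frac2\pi\int_0^\infty\cos(qt)\,\frac{e^{-t^2/2}-\hat f(t)}{t^2}\,dt, \tag{7}$$

where
$$\Gamma(q)=E|G-q|-\frac{1+q}{\sqrt3}=q+2\rho(q)-\frac{1+q}{\sqrt3}.$$
The function $\Gamma$ is convex, with its minimum at $z^\dagger=\Phi^{-1}(1-\alpha^\dagger)=0.8018\ldots$, and

$$\Gamma(z^\dagger)=2\phi(z^\dagger)-1/\sqrt3>0.00118,\qquad\Gamma(0.86)>0.0021,\qquad\Gamma(0.9)>0.0038 . \tag{8}$$

Let $I_0$ and $I_1$ be the contributions of $[0,\pi]$ and $[\pi,\infty)$ to the second term of (7).

*1) High frequencies:* Let $\beta=0.2173$, which bounds $|\operatorname{sinc}|$ on $[\pi,\infty)$. For $t\ge\pi$ and $0<\theta\le1$, we have
$$|\operatorname{sinc}(\theta t)|\le\min(\beta,1/t)^{\theta^2}.$$
If $\theta t\le\pi$, this follows from $\operatorname{sinc}(\theta t)\le e^{-\theta^2t^2/6}$ and $e^{-t^2/6}\le\min(\beta,1/t)$. If $\theta t>\pi$, it follows from $\beta\le\beta^{\theta^2}$ and $1/(\theta t)\le t^{-\theta^2}$; the latter holds because $z^{-2}\log z$ decreases on $[\pi,\infty)$.

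Thus $|\hat f(t)|\le\min(\beta,1/t)^3$, and

$$|I_1|\le\frac2\pi\left[\beta^3\Big(\frac1\pi-\frac{3\beta}4\Big)+\int_\pi^\infty\frac{e^{-t^2/2}}{t^2}dt\right]<\frac2\pi\,(0.001594+0.000184)<0.00114 . \tag{9}$$

*2) Low frequencies:* For $0\le t\le\pi$, Euler's product gives
$$\hat f(t)e^{t^2/2}=\prod_{i}\prod_{j\ge1}(1-y_{ij})e^{y_{ij}},\qquad y_{ij}=\Big(\frac{\theta_it}{j\pi}\Big)^2\in[0,1].$$
On $[0,1]$, we have $1-\frac12(y^2+y^3)\le(1-y)e^y\le e^{-y^2/2}$. Moreover,
$$\frac12\sum y_{ij}^2=\frac{\omega t^4}{20},\qquad\frac12\sum y_{ij}^3\le\frac{\omega t^4}{20}\cdot\frac{2t^2}{21}.$$
We also use $1-e^{-u}\ge u(1-u/2)$ and $\omega\le1/3$. These facts give
$$e^{-t^2/2}-\hat f(t)=\frac{\omega t^4}{20}e^{-t^2/2}\chi(t),\qquad 0<1-\frac{t^4}{120}\le\chi(t)\le1+\frac{2t^2}{21}.$$
Hence $I_0=\omega J(q)/(10\pi)$, with
$$J(x)=\int_0^\pi t^2e^{-t^2/2}\chi(t)\cos(xt)\,dt .$$
The function $J$ is nonincreasing on $[0,1]$. For $0.8\le x\le1$, we bound it with three estimates.

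- The integral of $t^2e^{-t^2/2}\cos xt$ over $[0,\infty)$ equals $\pi\phi(x)(1-x^2)$. Its part over $[\pi,\infty)$ is less than $10^{-4}$, because $\cos xt\le0$ on $[\pi,3\pi/2]$.
- Where $\cos xt<0$, we use the upper bound on $\chi$, together with $-\cos xt\le-\cos t$ and $t^4e^{-t^2/2}\le16e^{-2}$. The loss is at most $\frac2{21}\cdot16e^{-2}<0.2063$.
- Where $\cos xt>0$, we use the lower bound on $\chi$, together with $t^2e^{-t^2/2}\le2/e$. The loss is at most $\frac1{60e}\,x^{-5}\int_0^{\pi/2}u^4\cos u\,du<0.009$.

Consequently,

$$J(x)\ge\pi\big[\phi(x)(1-x^2)-0.069\big],\qquad0.8\le x\le1 . \tag{10}$$

*3) Conclusion:* The function $\phi(x)(1-x^2)$ exceeds $0.071$ at $x=0.86$ and $0.050$ at $x=0.9$. We combine (8), (10), the monotonicity of $J$, and $\omega\le1/3$.

- If $q\le0.86$, then $I_0\ge0$ and $\Gamma(q)>0.00118$.
- If $0.86\le q\le0.9$, then $I_0\ge-0.019/30$ and $\Gamma(q)>0.0021$.
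- If $0.9\le q\le1$, then $I_0\ge-0.069/30$ and $\Gamma(q)>0.0038$.

In each case, $\Gamma(q)+I_0>0.00118$. By (9), $D>4\cdot10^{-5}$. ■

### E. Proof of Corollary 1

The case $t\ge\sqrt3$ is trivial. For $1\le t<\sqrt3$, let $\alpha=P(S_1>t)\le\alpha^\dagger$. By (2) and Theorem 1,
$$\alpha t+E(Y-t)_+\ge\tfrac\alpha2R_\alpha(\mathbf c)\ge\tfrac\alpha2R_\alpha(\mathbf e_1)=\alpha t+E(S_1-t)_+ .$$
Symmetry gives the first claim. Each $\varphi$ of the statement is a constant plus a positive mixture of the functions $(|y|-t)_+$ with $t\ge1$, which gives the second.

Finally, let $0\le t<1$ and let $\mathbf c$ be close to $\mathbf e_1$. By (4),
$$E(|Y|-t)_+=\frac{1+t^2+2c_1^2}{2\sqrt3\,c_1}-t .$$
The derivative in $c_1$ at $c_1=1$ is $(1-t^2)/(2\sqrt3)>0$, so the inequality fails for $c_1$ slightly below $1$. ■

## Appendix II: Proof of Theorem 2

By Theorem 1, the sources are maximum points. It remains to exclude mixing ones.

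### A. Optimality Conditions

Let $\mathbf c$ be mixing, with $c_1\ge c_2\ge\dots\ge0$ and $c_2>0$. Let $q=Q(1-\alpha)$, and define $L(\mathbf c)=\alpha R_\alpha(\mathbf c)/2$ by (2) for all nearby vectors, normalized or not.

The function $E(\mathbf{cS}-t)_+$ is of class $C^2$ near $(\mathbf c,q)$. Indeed, its second derivatives are integrals over a section of the cube that is not parallel to any facet. Since $f(q)>0$, the implicit function theorem gives the known formulas (see [19])
$$\nabla L=E[\mathbf S\,1_{Y>q}],\qquad\nabla^2L=f(q)\operatorname{Cov}(\mathbf S\mid Y=q).$$
Put
$$U_i=S_i/\sqrt3,\qquad\mu_i=E[U_i\mid Y=q],\qquad\tau_i=\tfrac12\big(1-E[U_i^2\mid Y=q]\big).$$
An integration by parts in $S_i$ yields $E[S_i1_{Y>q}]=3c_if(q)\tau_i$. For central sections, this is the flux identity of Tang and Tkocz [20].

At a critical point on the sphere, $\nabla L=L\mathbf c$ by homogeneity. Thus $\tau_i=\tau\triangleq L/(3f(q))$ whenever $c_i\ne0$. For such an $i$, let $\mathbf v=\mathbf e_i-c_i\mathbf c$, a tangent vector with $\|\mathbf v\|^2=1-c_i^2$. The spherical Hessian of $L$ in the direction $\mathbf v$ is

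$$\mathbf v\nabla^2L\,\mathbf v^T-L\|\mathbf v\|^2=f(q)\big[\operatorname{Var}(S_i\mid Y=q)-3\tau_i(1-c_i^2)\big]. \tag{11}$$

At a local maximum point of $\mathcal C_\alpha$, this is nonnegative. Since $\operatorname{Var}(U_i\mid Y=q)=1-2\tau-\mu_i^2$, we obtain

$$\tau(3-c_i^2)\le1-\mu_i^2\qquad\text{whenever }c_i\ne0 . \tag{12}$$

### B. Two Lemmas

*Lemma 2:* Let $V$ have a log-concave density on $[-1,1]$ with mean $\mu$. Then
$$\tfrac12(1-EV^2)\ge\frac{1-\mu^2}{3-\gamma\mu^2}$$
holds with $\gamma=1$. It also holds with $\gamma=6/5$ if $\mu^2\le1/2$.

*Proof:* Assume $\mu\ge0$, and let $g$ be the density of $V$. Let $g_\theta\propto e^{\theta u}$ be the density on $[-1,1]$ with the same mean, so that $\mu=\Lambda(\theta)\triangleq\coth\theta-1/\theta$.

If $g\neq g_\theta$, log-concavity shows that $\{g>g_\theta\}$ is an interval, with endpoints $u_1,u_2$ say. Then $\int(u-u_1)(u-u_2)(g-g_\theta)\,du\le0$. It follows that
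$$EV^2\le\int u^2g_\theta\,du=1-2\mu/\theta ,$$
where $\mu/\theta$ is read as $1/3$ if $\mu=0$. It is therefore enough to prove that
$$\theta\le h(\mu)\triangleq\mu\,\frac{3-\gamma\mu^2}{1-\mu^2}.$$
For $\gamma=1$, the function $h$ is Cohen's approximant of $\Lambda^{-1}$ [21].

Write $y=\mu^2$. We have
$$\Lambda'=1-y-\frac{2\mu}\theta,\qquad h'=\frac{3+3(1-\gamma)y+\gamma y^2}{(1-y)^2}>0 .$$
At any point where $h(\Lambda(\theta))<\theta$, we get $\Lambda'>(1-y)(1-\gamma y)/(3-\gamma y)$, and hence
$$\frac d{d\theta}\big[h(\Lambda(\theta))-\theta\big]>\frac{(6-5\gamma)y+3\gamma(\gamma-1)y^2-\gamma^2y^3}{(1-y)(3-\gamma y)}.$$
The numerator is $y-y^3$ for $\gamma=1$ and $\frac{18}{25}y^2(1-2y)$ for $\gamma=6/5$. It is nonnegative in the stated ranges. So $h(\Lambda(\theta))-\theta$, which vanishes at $\theta=0$, cannot become negative there. ■

*Lemma 3:* If $\alpha\le1/30$, then $q^2>5/2$.

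*Proof:* The function $F(x)=P(|Y|>qx)$ is convex and log-concave on $[0,\infty)$, with $F(0)=1$ and $F(1)=2\alpha\le1/15$. The tangent to $\log F$ at $x=1$ gives $F(x)\le2\alpha e^{(1-x)/\ell}$ for some $\ell>0$. Taking $x=0$ shows that $\ell\le1/\log15<0.37$.

Let $x_0=1-2\ell/5$. Since $e^{2/5}/15<1/10$, we have $F(x)<\frac1{10}e^{-(x-x_0)/\ell}$ for $x\ge x_0$. On $[0,x_0]$, the function $F$ lies below the segment from $(0,1)$ to $(x_0,1/10)$. Therefore
$$\frac1{q^2}=2\int_0^\infty xF(x)\,dx<\frac25x_0^2+\frac\ell5(x_0+\ell)=\frac25-\frac{3\ell}{25}+\frac{23\ell^2}{125}<\frac25 .\quad■$$

### C. End of the Proof

Suppose that $\mathbf c$ is a mixing local maximum point, and let $c_i\ne0$. Given $Y=q$, the density of $U_i$ on $[-1,1]$ is proportional to the density of $Y-c_iS_i$ at $q-\sqrt3c_iu$. It is thus log-concave. Lemma 2 and (12) then give
$$\mu_i^2\le c_i^2,\qquad\text{and}\qquad\mu_i^2\le\tfrac56c_i^2\ \text{ if }\mu_i^2\le\tfrac12 .$$
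For $i\ge2$, we have $c_i^2\le1/2$, so the second bound applies.

It also applies for $i=1$. Otherwise, $x\triangleq c_1^2\ge\mu_1^2>1/2$, and (12) gives $\tau<1/(6-2x)$. On the other hand, $\mu_2^2\le\frac56(1-x)$, so Lemma 2 applied to $U_2$ gives $\tau\ge(1+5x)/(12+6x)$. These two bounds imply $5x^2-11x+3>0$, which is false on $[1/2,1]$.

We conclude that
$$q=\sqrt3\sum_ic_i\mu_i\le\sqrt3\,\sqrt{5/6}=\sqrt{5/2}.$$
This contradicts Lemma 3. ■

## Appendix III: Proof of Theorem 3

Consider any sequence of unit vectors, of any dimensions, with $c_1=\|\mathbf c\|_\infty\to0$. Let $g$ be the density of $W=Y-c_1S_1$.

We have $\operatorname{sinc}^2z\le(1+z^2/3)^{-1}$. This is clear for $z^2\ge3/2$, and follows from $\operatorname{sinc}z\le e^{-z^2/6}$ otherwise. By concavity of the logarithm, the characteristic function of $W$ is then bounded in modulus by $(1+t^2/11)^{-5}$ as soon as $c_1^2\le1/11$. It converges pointwise to $e^{-t^2/2}$. By Fourier inversion, $g$ and its first two derivatives converge uniformly to those of $\phi$. Also, $q\to z\triangleq\Phi^{-1}(1-\alpha)$.

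Given $Y=q$, the density of $S_1$ on $[-\sqrt3,\sqrt3]$ is proportional to
$$\frac{g(q-c_1u)}{g(q)}=1+c_1u\,(z+o(1))+\tfrac12c_1^2u^2(z^2-1)+o(c_1^2),$$
where the first $o(1)$ does not depend on $u$. Since $ES_1^4=9/5$, it follows that
$$E[S_1\mid Y=q]=c_1z+o(c_1),\qquad E[S_1^2\mid Y=q]=1+\tfrac25c_1^2(z^2-1)+o(c_1^2).$$
Thus $3\tau_1=1-\frac15c_1^2(z^2-1)+o(c_1^2)$, and the bracket in (11) for $i=1$ equals

$$\tfrac25\,c_1^2\,\big(1-z^2+o(1)\big). \tag{13}$$

If $\alpha<\Phi(-1)$, then $z>1$ and (13) is eventually negative. Such a sequence cannot consist of local maximum points, which proves (b).

If $\Phi(-1)<\alpha<1/2$, then $0<z<1$ and (13) is eventually positive. The vector $\mathbf c=(1,\dots,1)/\sqrt K$ is critical by symmetry. Its spherical Hessian commutes with all permutations of the coordinates, so it is a multiple of the identity on the tangent space. By (11) and (13), this multiple is positive for large $K$. Changes of sign give the other $2^K-1$ points, which proves (a). ■

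## Appendix IV: Proof of Corollary 2

Let $\lambda(\mathbf c,t)=\alpha t+E(\mathbf{cS}-t)_+$, and let $\hat\lambda$ be the same expression with the sample mean in place of $E$. The minimum of $\hat\lambda(\mathbf c,\cdot)$ is $N^{-1}$ times the sum of the $m$ largest outputs. Hence
$$\alpha\langle R_m^\star\rangle(\mathbf c)=\min_t\hat\lambda(\mathbf c,t)+\min_t\hat\lambda(-\mathbf c,t).$$

Put $B=2/\sqrt\alpha$, and let $\varepsilon$ be the supremum of $|\hat\lambda-\lambda|$ over $\|\mathbf c\|=1$ and $|t|\le B$. Symmetrization and the contraction principle [22, Lemma 6.3 and Theorem 4.12], applied to $x\mapsto x_+$, give
$$E\varepsilon\le\frac{4(\sqrt K+B)}{\sqrt N}.$$

By the Cauchy–Schwarz inequality, $\min_t\lambda=E[Y1_{Y>q}]\le\sqrt\alpha$, whereas $\lambda(\mathbf c,\pm B)\ge2\sqrt\alpha$. If $\varepsilon<\sqrt\alpha/2$, convexity in $t$ shows that both $\lambda$ and $\hat\lambda$ reach their minima in $[-B,B]$. Then $|\langle R_m^\star\rangle-R_\alpha|\le2\varepsilon/\alpha$ on the whole sphere, and so
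$$R_\alpha(\hat{\mathbf c})-R_\alpha(\mathbf e_1)\le4\varepsilon/\alpha .$$
Theorem 1 now gives $(1-\|\hat{\mathbf c}\|_\infty)^2\le4\cdot10^4\,\varepsilon/\alpha$. This bound is trivial if $\varepsilon\ge\sqrt\alpha/2$. Taking expectations ends the proof. ■

## References

[1] F. Vrins, J. A. Lee, and M. Verleysen, "A minimum-range approach to blind extraction of bounded sources," *IEEE Trans. Neural Netw.*, vol. 18, no. 3, pp. 809–822, 2007.

[2] D.-T. Pham, "Blind separation of instantaneous mixtures of sources based on order statistics," *IEEE Trans. Signal Process.*, vol. 48, no. 2, pp. 363–375, 2000.

[3] S. Cruces and I. Duran, "The minimum support criterion for blind source extraction: a limiting case of the strengthened Young's inequality," in LNCS 3195. Springer, 2004, pp. 57–64.

[4] R. T. Rockafellar and S. Uryasev, "Optimization of conditional value-at-risk," *J. Risk*, vol. 2, no. 3, pp. 21–41, 2000.

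[5] F. Vrins and M. Verleysen, "Minimum support ICA using order statistics. Part I: quasi-range based support estimation," in LNCS 3889. Springer, 2006, pp. 262–269.

[6] A. Jha, M. Besserve, and S. Buchholz, "Linear independent component analysis via optimal transport," arXiv:2607.14081, 2026.

[7] F. Laplante, C. Ambroise, and P. Humbert, "Contrast-free ICA and causal inference via Wasserstein distances to the Gaussian," arXiv:2607.12832, 2026.

[8] G. Koshevoy and K. Mosler, "Zonoid trimming for multivariate distributions," *Ann. Statist.*, vol. 25, pp. 1998–2017, 1997.

[9] H. Huang, B. A. Slomka, and E. M. Werner, "Ulam floating body," arXiv:1803.08224, 2018.

[10] C. Huygens, "De iis quae liquido supernatant" (1650), in *Œuvres Complètes*, vol. XI. The Hague: Nijhoff, 1908.

[11] E. N. Gilbert, "How things float," *Amer. Math. Monthly*, vol. 98, pp. 201–216, 1991.

[12] P. Erdös, G. Schibler, and R. C. Herndon, "Floating equilibrium of symmetrical objects and the breaking of symmetry. Part 2: The cube, the octahedron, and the tetrahedron," *Amer. J. Phys.*, vol. 60, pp. 345–356, 1992.

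[13] R. Latała and K. Oleszkiewicz, "A note on sums of independent uniformly distributed random variables," *Colloq. Math.*, vol. 68, no. 2, pp. 197–206, 1995.

[14] A. Eskenazis, P. Nayar, and T. Tkocz, "Sharp comparison of moments and the log-concave moment problem," *Adv. Math.*, vol. 334, pp. 389–416, 2018.

[15] F. Barthe and A. Koldobsky, "Extremal slabs in the cube and the Laplace transform," *Adv. Math.*, vol. 174, no. 1, pp. 89–114, 2003.

[16] X. He, T. Tkocz, and K. Wyczesany, "A sharp Gaussian tail bound for sums of uniforms," arXiv:2305.06235, 2023.

[17] K. Ball, "Cube slicing in $\mathbb R^n$," *Proc. Amer. Math. Soc.*, vol. 97, no. 3, pp. 465–473, 1986.

[18] S. Dharmadhikari and K. Joag-Dev, *Unimodality, Convexity, and Applications*. Boston, MA: Academic, 1988.

[19] D. Bertsimas, G. J. Lauprete, and A. Samarov, "Shortfall as a risk measure: properties, optimization and applications," *J. Econom. Dynam. Control*, vol. 28, pp. 1353–1381, 2004.

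[20] C. Tang and T. Tkocz, "Cube slicing from within," arXiv:2612.16009, 2026.

[21] A. Cohen, "A Padé approximant to the inverse Langevin function," *Rheol. Acta*, vol. 30, pp. 270–273, 1991.

[22] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Berlin: Springer, 1991.
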